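# Sharp error exponents for characterizations of solution sets by finitely many random points

Claude

*Autonomous unpublished manuscript*

**Abstract** Son and Dinh described the solution set of a convex infinite program by a subgradient test against all terms of a minimizing sequence. We determine, on the exponential scale, the least possible error of this test when only $N\ge2$ feasible points are available. The points are drawn independently from a log-concave distribution on $\mathbb R^d$ which gives no mass to the solution set, and the objective is convex or semi-convex. The error is the measure of the non-solutions that pass the test. For fixed $N$ and $d\to\infty$, it is at least $\big((1-o(1))/(2\sqrt N)\big)^d$ with at least inverse polynomial probability, whatever the program. For $0<r<1/2$, we find the exact exponential rate of the smallest possible probability that the error reaches $r^d$. A quadratic program over the ball attains this rate. The optimal rates of all positive moments follow, and the lower bound extends to minimizing sequences generated by pure adaptive search.

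**Keywords** Convex infinite programs · Semi-convex programs · Solution sets · Minimizing sequences · Log-concave measures

**Mathematics Subject Classification** 90C25 · 90C26 · 52A40 · 60F10

## 1 Introduction

We study the problem

$$
\text{(P)}\qquad \text{Minimize } f(x)\quad\text{subject to}\quad f_t(x)\le0\ \ (t\in T),\quad x\in C,
$$

where $C$ is closed and convex, the functions $f_t$ are convex and lower semicontinuous, and $T$ is any index set. Let $A$ be the feasible set and $S\ne\emptyset$ the solution set. Suppose that $f$ is proper, convex and lower semicontinuous, that the optimal value is finite, and that $\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$ is weak\*-closed. Son and Dinh (2008, Theorem 3.3) proved that every minimizing sequence $(a_n)\subset A$ then determines $S$:

$$
S=\{x\in A\mid \exists u\in\partial f(x),\ \langle u,a_n-x\rangle\ge0\ \ \forall n\}. \tag{1}
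$$

Their motivation was that numerical methods produce minimizing sequences rather than exact solutions. A computation, however, stops after finitely many points $\mathbf a=(a_1,\dots,a_N)$. It yields only the larger set

$$
Q(\mathbf a):=\{x\in A\mid \exists u\in\partial f(x),\ \langle u,a_i-x\rangle\ge0,\ i=1,\dots,N\}.
$$

We ask how small the set $Q(\mathbf a)\setminus S$ of false solutions can be.

Descriptions of $S$ through one exact solution go back to Mangasarian (1988) and Burke and Ferris (1991). They were extended to cone constraints by Jeyakumar et al. (2004), to quasiconvex objectives by Penot (2003) and Ivanov (2018), and to semi-convex objectives by Son and Dinh (2008, Theorem 4.2). These results are qualitative, and we know of no earlier study of the error caused by truncating (1).

Two well-placed points can give $Q(\mathbf a)=S$, so no positive lower bound holds for all tuples. We therefore draw the points independently from a log-concave distribution $\mu$ on $A\subset\mathbb R^d$ with $\mu(S)=0$, and we study the error

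$$
F(\mathbf a):=\mu\big(Q(\mathbf a)\setminus S\big).
$$

For example, $\mu$ may be uniform on the set of $\varepsilon$-optimal points, when this set is a convex body. Then $F^{1/d}$ is the ratio of the volume radii of the false solution set and the $\varepsilon$-optimal set.

The closest quantitative work concerns Tukey's half-space depth $\varphi_\mu(x)$, the least measure of a half-space containing $x$. Fubini's theorem gives $\mathbb EF\ge\int\varphi_\mu^N\,d\mu$. Brazitikos et al. (2024) proved that $\int\varphi_\mu\,d\mu\ge e^{-cd}$ with an unspecified absolute constant, so that $\mathbb EF\ge e^{-cNd}$. The distribution of the depth is studied further by Pafis (2026) and Giannopoulos and Pafis (2026). Such estimates bear on the mean of $F$. In the extremal example below, that mean comes from exponentially rare samples, so the tail of $F$ needs a different argument.

Put $r_N:=1/(2\sqrt N)$ and, for $N\ge2$ and $r_N\le r<1/2$,

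$$
J_N(r):=-\frac12\log(4Nr^2)-\frac{N-1}{2}\log\frac{N(1-4r^2)}{N-1}.
$$

This function vanishes at $r_N$ and is positive beyond it. Our main result is that, for fixed $N$ and $r$ in this range,

$$
\inf\ \mathbb P(F\ge r^d)=\exp\big(-dJ_N(r)+o(d)\big)\qquad(d\to\infty).
$$

The infimum runs over convex or semi-convex programs and log-concave distributions as in Definition 2.1. For $r<r_N$, the probability is at least $d^{-36N}$ for large $d$. Thus an error below $r^d$, with exponentially small failure probability, is possible for some program if $N>1/(4r^2)$ and for none if $N<1/(4r^2)$. The underlying lower bound is explicit and holds for all $d,N\ge2$. We do not claim that its subexponential factors are optimal.

Section 2 fixes the assumptions and collects the tools. Section 3 proves the lower bound and applies it to minimizing sequences. Section 4 gives the extremal program, the exact exponents, and two examples that limit further improvement.

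## 2 Preliminaries

Throughout, $d\ge2$ and $N\ge2$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. The letter $\gamma$ denotes both the standard Gaussian measure and its density, and $G$ is a random vector with law $\gamma$.

A *log-concave distribution* is a probability measure $\mu$ on $\mathbb R^d$ with a density $g$ such that $\log g$ is concave. We take $g$ upper semicontinuous and denote the interior of the support by $\Omega$. Then $\mu(\Omega)=1$.

Following Mifflin (1977), $f$ is *semi-convex* on a set if it is locally Lipschitz and Clarke regular there, and $f'(x;y-x)\ge0$ implies $f(y)\ge f(x)$ for $x,y$ in that set. For such functions, $\partial f$ is the Clarke subdifferential.

**Definition 2.1** A program (P) in $\mathbb R^d$ and a log-concave distribution $\mu$ form an *admissible pair* if $\mu(A)=1$, $\mu(S)=0$, and $f$ is either convex and finite on $\Omega$, or semi-convex on an open set containing $C$.

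For a Borel map $v:\mathbb R^d\to\mathbb R^d$, put

$$
Q_v(\mathbf a):=\{x\in\mathbb R^d\mid \langle v(x),a_i-x\rangle\ge0,\ i=1,\dots,N\}.
$$

For an admissible pair, $f$ is locally Lipschitz on $\Omega$, and $\partial f$ is locally bounded with closed graph there. In particular, $F$ is Borel. Let $v=\nabla f$ at the points of $\Omega$ where the gradient exists, and $v=0$ elsewhere. Rademacher's theorem gives $v(x)\in\partial f(x)$ for $\mu$-almost every $x$. Hence

$$
F(\mathbf a)\ge\mu(Q_v(\mathbf a)). \tag{2}
$$

We use three known results. The first combines the theorems of Brenier (1991) and McCann (1997, Theorem 4.4).

**Lemma 2.1** *For every log-concave distribution $\mu$, there is a convex function $\psi:\mathbb R^d\to\mathbb R$ whose gradient $\Psi$ carries $\gamma$ to $\mu$. Its Alexandrov Hessian $H$, which is the derivative of $\Psi$ almost everywhere, satisfies*

$$
g(\Psi(x))\det H(x)=\gamma(x)\quad\text{for almost every }x.
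$$

The second is the case of exponents $1/2$ in Chen et al. (2015, Theorem 1), which extends the reverse hypercontractivity of Borell (1982).

**Lemma 2.2** *Let $(W_1,\dots,W_N)$ be a centered Gaussian vector in $(\mathbb R^d)^N$. Suppose that each $W_i$ has covariance $\sigma^2I_d$ and that the joint covariance is at least $\frac12\sigma^2I_{Nd}$. Then every Borel function $\phi\ge0$ satisfies*

$$
\mathbb E\prod_{i=1}^N\phi(W_i)\ge\Big(\mathbb E\sqrt{\phi(W_1)}\Big)^{2N}.
$$

The third is the pair of chi-square bounds of Laurent and Massart (2000, Lemma 1). For $t>0$,

$$
\mathbb P\big(\chi_k^2\ge k+2\sqrt{kt}+2t\big)\le e^{-t},\qquad
\mathbb P\big(\chi_k^2\le k-2\sqrt{kt}\big)\le e^{-t}. \tag{3}
$$

We also need a normalization of $\mu$. For $z\in\mathbb R^d$, define

$$
h_z(x):=(1-1/d)\,x+z/d .
$$

**Lemma 2.3** *After an invertible affine change of variables, a log-concave distribution $\mu$ has the following properties.*

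(i) *$\int e^{|x|/4}\,d\mu(x)\le e^d$ and $\log g\in L^1(\mu)$.*

(ii) *$\mu(h_z^{-1}(E))\le11\,\mu(E)$ for every $z\in\mathbb B$ and every Borel set $E$.*

*Proof* Let $M=g(x_0)$ be the maximum of $g$, and put $V=\log(M/g)$. The set $L=\{V\le d\}$ is a convex body. By John's theorem we may assume that $\mathbb B\subset L\subset d\,\mathbb B$.

If $d<V(x)<\infty$, convexity gives $x_0+d(x-x_0)/V(x)\in L$, so $|x-x_0|\le2V(x)$. Thus $|x|\le d+2V(x)$ for all $x$. Also $V((x+x_0)/2)\le V(x)/2$, whence

$$
\int e^{V/2}\,d\mu=\int Me^{-V(x)/2}\,dx\le\int g\Big(\frac{x+x_0}{2}\Big)\,dx=2^d.
$$

Since $e^{1/4}\cdot2<e$, this proves (i).

For $z\in\mathbb B$ we have $g(h_z(x))\ge g(x)^{1-1/d}(e^{-d}M)^{1/d}\ge g(x)/e$. The Jacobian of $h_z$ is $(1-1/d)^d\ge1/4$. A change of variables gives (ii), because $4e<11$. □

## 3 A lower bound for the error of the finite test

We shall construct a random candidate $x$ jointly with $N$ random test points. Each test point will lie in any prescribed half-space through $x$ with probability at least a fixed power of $1/d$. The construction is carried out in Gaussian space and then transported to $\mu$.

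In the next two lemmas, $\mu$ is normalized as in Lemma 2.3 and $\Psi$ is given by Lemma 2.1. Fix $0<\tau<1/2$, and put

$$
\sigma^2:=1-\tau,\qquad \Phi(y):=\mathbb E\,\Psi(y+\sigma G).
$$

The density of $y+\sigma G$ with respect to $\gamma$ satisfies

$$
k_y(x)=\sigma^{-d}\exp\Big(\frac{|x|^2}{2}-\frac{|x-y|^2}{2\sigma^2}\Big)\le\sigma^{-d}e^{|y|^2/(2\tau)}. \tag{4}
$$

The first lemma averages transport maps and uses the concavity of $\log\det$, an idea found in McCann (1997) and Barthe (1998).

**Lemma 3.1** *For every Borel set $E$, we have $\gamma(\Phi^{-1}(E))\le e^{d\sigma^2/2}\mu(E)$.*

*Proof* We have $\Psi\in L^2(\gamma)$. Also $\psi\in L^1(\gamma)$, since $\psi$ has an affine minorant and $\psi(x)\le\psi(0)+\langle\Psi(x),x\rangle$. The function $k_y$ and its derivatives in $y$ are bounded in $x$, locally uniformly in $y$. Hence $y\mapsto\mathbb E\psi(y+\sigma G)$ is smooth and convex. Averaging the subgradient inequality shows that its gradient is $\Phi$.

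For $w\in\mathbb R^d$ and $s>0$, the quotient $\langle\Psi(x+sw)-\Psi(x),w\rangle/s$ is nonnegative. Along a sequence $s\downarrow0$, it tends to $\langle H(x)w,w\rangle$ for almost every $x$. Fatou's lemma gives

$$
D\Phi(y)\succeq\mathbb E\,H(y+\sigma G)\succ0 .
$$

In particular, $\Phi$ is injective.

Write $\zeta=y+\sigma G$. By (4) and Lemmas 2.1 and 2.3, both $\log g(\Psi(\zeta))$ and $\log\det H(\zeta)$ are integrable. Jensen's inequality, applied to $\log g$ and to $\log\det$, yields

$$
\begin{aligned}
\log\big(g(\Phi(y))\det D\Phi(y)\big)
&\ge\mathbb E\log\big(g(\Psi(\zeta))\det H(\zeta)\big)\\
&=\mathbb E\log\gamma(\zeta)=\log\gamma(y)-d\sigma^2/2 .
\end{aligned}
$$

Consequently,

$$
\mu(E)\ge\int_{\Phi^{-1}(E)}g(\Phi(y))\det D\Phi(y)\,dy\ge e^{-d\sigma^2/2}\gamma(\Phi^{-1}(E)).\qquad\square
$$

The law of $\Psi(y+\sigma G)$ need not be log-concave, so a half-space through its mean might have very small probability. A slight perturbation removes this difficulty. Let $Z$ be independent of $G$ and uniform on the $2d$ signed coordinate vectors.

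**Lemma 3.2** *If $|y|^2\le2\tau d$, then for every $u\in\mathbb R^d$,*

$$
\mathbb P\Big(\big\langle u,\ h_Z(\Psi(y+\sigma G))-h_0(\Phi(y))\big\rangle\ge0\Big)\ge d^{-15}.
$$

*Proof* We may assume that $|u|=1$. Put $R=|\Psi(y+\sigma G)|$. By (4), $k_y\le e^{2d}$, so Lemma 2.3(i) gives $\mathbb Ee^{R/4}\le e^{3d}$. Hence $\mathbb P(R>12d+s)\le e^{-s/4}$ for $s\ge0$, and

$$
(\mathbb ER^2)^{1/2}\le12d+\sqrt{32}\le15d.
$$

The variable $\xi=\langle u,\Psi(y+\sigma G)-\Phi(y)\rangle$ therefore has mean zero and variance at most $225d^2$. By Cantelli's inequality,

$$
\mathbb P(\xi\ge-d^{-3/2})\ge\frac{d^{-3}}{d^{-3}+225d^2}\ge\frac1{226\,d^5}.
$$

Independently, $\langle u,Z\rangle\ge d^{-1/2}$ with probability at least $1/(2d)$. When both events occur, $(1-1/d)\xi+\langle u,Z\rangle/d\ge0$, which is the required inequality. Finally, $452\,d^6\le d^{15}$. □

We now define the Gaussian coupling. Fix $r_N\le r<1/2$ and set

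$$
\lambda:=4Nr^2,\qquad\nu:=\frac{N-\lambda}{N-1},\qquad\tau:=2r^2,\qquad\sigma^2:=1-\tau. \tag{5}
$$

Then $0<\nu\le1\le\lambda$ and $\lambda\nu^{N-1}=e^{-2J_N(r)}$. On $(\mathbb R^d)^N$, let $\Pi$ be the orthogonal projection $\mathbf a\mapsto(\bar a,\dots,\bar a)$, where $\bar a=\frac1N\sum_i a_i$. Let $\mathbf U=(U_1,\dots,U_N)$ be a centered Gaussian vector, independent of $G$, with covariance $\lambda\Pi+\nu(I-\Pi)$. Put

$$
Y:=\tfrac12\bar U+rG,\qquad W_i:=U_i-Y.
$$

Let $\ell_1$ be the density of $\mathbf U$ with respect to $\gamma^N$. Let $\ell_2(\mathbf U,\cdot)$ be the conditional density of $Y$ given $\mathbf U$, with respect to $\gamma$.

**Lemma 3.3** (i) *The vector $Y$ has covariance $\tau I_d$ and is independent of $(W_1,\dots,W_N)$. Each $W_i$ has the law of $\sigma G$. Every Borel function $\phi:\mathbb R^d\to[0,1]$ satisfies*

$$
\mathbb E\prod_{i=1}^N\phi(W_i)\ge\big(\mathbb E\phi(W_1)\big)^{2N}.
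$$

(ii) *Let $t>0$ and $D=2\sqrt{dt}+t$. With probability at least $1-4e^{-t}$, both of the following hold:*

$$
\ell_1(\mathbf U)\le e^{dJ_N(r)+(\lambda-1)D}, \tag{6}
$$

$$
\ell_2(\mathbf U,Y)\le r^{-d}e^{-d\sigma^2/2+D}. \tag{7}
$$

*Proof* (i) Each $U_i$ has covariance $I_d$, and $\operatorname{Cov}(\bar U)=\operatorname{Cov}(\bar U,U_i)=4r^2I_d$. Hence $\operatorname{Cov}(Y)=\operatorname{Cov}(Y,U_i)=\tau I_d$. This gives the independence and the law of $W_i$. Since $N\tau=\lambda/2$, the joint covariance of the $W_i$ is

$$
\tfrac\lambda2\,\Pi+\nu(I-\Pi).
$$

If $\lambda/2\le\nu$, this operator is at least $\frac12I$. Lemma 2.2 and the inequality $\sqrt\phi\ge\phi$ then prove the claim.

If $\lambda/2>\nu$, we can realize $W_i$ as $\sqrt{(\lambda/2-\nu)/N}\,G_0+\sqrt\nu\,G_i$, with independent standard Gaussian vectors $G_0,\dots,G_N$. Conditioning on $G_0$ and using Jensen's inequality gives the stronger bound $(\mathbb E\phi(W_1))^N$.

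(ii) The variables $\chi=|\Pi\mathbf U|^2/\lambda$ and $\chi'=|(I-\Pi)\mathbf U|^2/\nu$ are chi-square with $d$ and $(N-1)d$ degrees of freedom. Since $1-\nu=(\lambda-1)/(N-1)$, direct computation gives

$$
\begin{aligned}
\log\ell_1(\mathbf U)&=dJ_N(r)+\frac{\lambda-1}{2}\Big(\chi-\frac{\chi'}{N-1}\Big),\\
\log\ell_2(\mathbf U,Y)&=-d\log r-\frac{d\sigma^2}{2}+\frac{d-|G|^2}{2}+\frac\tau2\Big(\frac{|Y|^2}{\tau}-d\Big).
\end{aligned}
$$

Apply (3) to the upper tails of $\chi$ and $|Y|^2/\tau$, and to the lower tails of $\chi'$ and $|G|^2$. A union bound completes the proof. □

The lower bound holds for every Borel vector field, whether or not it is a gradient. Put

$$
\Delta:=12\sqrt{Nd\log d}+66N\log d .
$$

Note that $\Delta=o(d)$ whenever $N=o(d/\log d)$.

**Theorem 3.1** *Let $d,N\ge2$ and $r_N\le r<1/2$. Let $\mu$ be a log-concave distribution on $\mathbb R^d$, and let $v:\mathbb R^d\to\mathbb R^d$ be Borel. Then*

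$$
\mu^N\big\{\mathbf a\mid\mu(Q_v(\mathbf a))\ge e^{-\Delta}r^d\big\}
\ge d^{-36N}\exp\big(-dJ_N(r)-(4Nr^2-1)\Delta\big). \tag{8}
$$

*For every admissible pair, the same bound holds with $F(\mathbf a)$ in place of $\mu(Q_v(\mathbf a))$. In particular,*

$$
\mu^N\big\{F\ge e^{-\Delta}(2\sqrt N)^{-d}\big\}\ge d^{-36N}. \tag{9}
$$

*Proof* Statement (8) is affinely invariant, provided that $v$ is transformed by the inverse transpose of the linear part. We may therefore normalize $\mu$ as in Lemma 2.3.

Take the coupling above. Let $\mathbf Z=(Z_1,\dots,Z_N)$ consist of independent copies of $Z$, independent of $(\mathbf U,Y)$. Define

$$
b_i:=h_{Z_i}(\Psi(U_i)),\qquad
\mathcal A:=\big\{h_0(\Phi(Y))\in Q_v(\mathbf b)\big\},\qquad
\eta:=\tfrac12d^{-30N}.
$$

We first show that $\mathbb P(\mathcal A)\ge\eta$. Fix $y$ with $|y|^2\le2\tau d$, write $x=h_0(\Phi(y))$, and put

$$
\phi(w):=\mathbb P\big(\langle v(x),h_Z(\Psi(y+w))-x\rangle\ge0\big).
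$$

Lemma 3.2 gives $\mathbb E\phi(W_1)\ge d^{-15}$. By Lemma 3.3(i),

$$
\mathbb P(\mathcal A\mid Y=y)=\mathbb E\prod_{i=1}^N\phi(W_i)\ge d^{-30N}.
$$

Markov's inequality gives $\mathbb P(|Y|^2\le2\tau d)\ge1/2$, and the claim follows.

Next we pass from one accepted candidate to a set of candidates. Apply Lemma 3.3(ii) with $t=32N\log d$, so that $4e^{-t}\le\eta/2$. Let $\mathcal T_1$ and $\mathcal T_2$ be the events (6) and (7), and put

$$
m:=\mathbb P(\mathcal A\cap\mathcal T_2\mid\mathbf U,\mathbf Z).
$$

Since $\mathcal T_1$ depends only on $\mathbf U$, we have $\mathbb E[m\mathbf 1_{\mathcal T_1}]\ge\eta/2$. As $m\le1$, it follows that

$$
\mathbb P\big(\mathcal T_1\cap\{m\ge\eta/4\}\big)\ge\eta/4. \tag{10}
$$

On the other hand, (7), Lemma 3.1 and Lemma 2.3(ii) give

$$
m\le r^{-d}e^{-d\sigma^2/2+D}\,\gamma\big\{y\mid h_0(\Phi(y))\in Q_v(\mathbf b)\big\}
\le11\,r^{-d}e^{D}\mu(Q_v(\mathbf b)).
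$$

Thus $m\ge\eta/4$ implies

$$
\mu(Q_v(\mathbf b))\ge\frac{\eta}{44}e^{-D}r^d\ge d^{-34N}e^{-D}r^d\ge e^{-\Delta}r^d .
$$

Let $\mathcal E$ be the set of tuples on the left of (8). By (10), the event $\mathcal T_1\cap\{\mathbf b\in\mathcal E\}$ has probability at least $\eta/4$.

It remains to return to independent samples. If $\mathbf U$ had law $\gamma^N$, the $b_i$ would be independent. By Lemma 2.3(ii), each would have a law bounded by $11\mu$. Using (6) to change the law of $\mathbf U$, we obtain

$$
\eta/4\le e^{dJ_N(r)+(\lambda-1)D}\,11^N\mu^N(\mathcal E).
$$

Since $D\le\Delta$ and $8\cdot11^N\le d^{6N}$, this proves (8). The assertion about $F$ follows from (2), and (9) is the case $r=r_N$. □

*Remark 3.1* For semi-convex programs, Son and Dinh (2008, Theorem 4.2) use the test $f'(x;z-x)\ge0$ with an exact solution $z$. Its finite version requires $f'(x;a_i-x)\ge0$ for all $i\le N$. Every point of $Q(\mathbf a)$ passes this test, so the lower bound applies to it too.

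The points need not be independent. Consider the following *localization search*. Draw $a_1$ from $\mu$. Given $a_1,\dots,a_n$, choose a region $R_n$, depending measurably on these points, such that

$$
\mu(R_n)>0,\qquad R_n\supset\big\{x\in\Omega\mid f(x)\le\min_{i\le n}f(a_i)\big\}.
$$

Then draw $a_{n+1}$ from $\mu$ conditioned on $R_n$.

Independent sampling is the case $R_n=\Omega$. For convex $f$, one may take the region left by subgradient cuts at the previous points. The choice $R_n=\{f\le f(a_n)\}$ is pure adaptive search (Zabinsky and Smith 1992).

If $\mu$ has support $A$ and $f$ is finite and continuous on $A$, pure adaptive search produces a minimizing sequence almost surely. Indeed, let $\alpha$ be the optimal value and $\varepsilon>0$. While $f(a_n)\ge\alpha+\varepsilon$, the next step falls below this level with probability at least $\mu\{f<\alpha+\varepsilon\}>0$.

**Corollary 3.1** *For an admissible pair, let $\mathbf a$ consist of the first $N$ points of a localization search. Then, for $r_N\le r<1/2$,*

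$$
\mathbb P\big(F(\mathbf a)\ge e^{-\Delta}r^d\big)\ge\frac{d^{-36N}}{N!}\exp\big(-dJ_N(r)-(4Nr^2-1)\Delta\big).
$$

*Proof* The density of $\mathbf a$ with respect to $\mu^N$ is $\prod_{n<N}\mathbf 1_{R_n}(a_{n+1})/\mu(R_n)$. It is at least one on the tuples of $\Omega^N$ with $f(a_1)\ge\dots\ge f(a_N)$. The event in question is invariant under permutations, so at least a fraction $1/N!$ of its $\mu^N$-measure lies on these tuples. Now apply Theorem 3.1. □

## 4 Sharpness of the lower bound

In this section the points are again independent with law $\mu$. Consider the convex semi-infinite program

$$
(\mathrm P_0)\qquad\text{Minimize }\tfrac12|x|^2\quad\text{subject to}\quad\langle t,x\rangle\le1\ \ (|t|=1),\quad x\in\mathbb R^d .
$$

Here $A=\mathbb B$ and $S=\{0\}$. The objective is continuous, so the closedness assumption behind (1) holds.

For one test point, the accepted set is the ball with diameter $[0,a_1]$. This ball also underlies the stochastic separation estimates of Gorban et al. (2018).

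**Theorem 4.1** *For $(\mathrm P_0)$ and the uniform distribution on $\mathbb B$, we have $F\le2^{-d}$ and*

$$
\mathbb P(F\ge r^d)\le(4d)^{N/2}e^{-dJ_N(r)}\qquad(r_N\le r<1/2).
$$

*Proof* Averaging the inequalities $\langle x,a_i-x\rangle\ge0$ gives $|x-\bar a/2|\le|\bar a|/2$. Hence $F(\mathbf a)\le(|\bar a|/2)^d\le2^{-d}$.

Suppose that $F(\mathbf a)\ge r^d$, and use the notation (5). Then $|\Pi\mathbf a|^2=N|\bar a|^2\ge\lambda$, while $|\mathbf a|^2\le N$. Since $\nu\le\lambda$,

$$
\frac{|\Pi\mathbf a|^2}{\lambda}+\frac{|\mathbf a|^2-|\Pi\mathbf a|^2}{\nu}\le1+\frac{N-\lambda}{\nu}=N.
$$

This inequality defines an ellipsoid in $\mathbb R^{Nd}$. Dividing its volume by that of $\mathbb B^N$, we get

$$
\mathbb P(F\ge r^d)\le(\lambda\nu^{N-1})^{d/2}\,\frac{N^{Nd/2}\,\Gamma(d/2+1)^N}{\Gamma(Nd/2+1)}.
$$

The first factor equals $e^{-dJ_N(r)}$. The second is at most $(4d)^{N/2}$, by Stirling's bounds $(s/e)^s\le\Gamma(s+1)\le\sqrt{8s}\,(s/e)^s$ for $s\ge1$. □

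Define

$$
p_d(r):=\inf\mathbb P(F\ge r^d),\qquad M_d(q):=\inf\mathbb EF^q,
$$

where both infima run over all admissible pairs in $\mathbb R^d$.

**Theorem 4.2** *Fix $N\ge2$.*

(i) *If $0<r<r_N$, then $p_d(r)\ge d^{-36N}$ for all sufficiently large $d$.*

(ii) *If $r_N\le r<1/2$, then $\lim_{d\to\infty}d^{-1}\log p_d(r)=-J_N(r)$.*

(iii) *For every $q>0$,*

$$
\lim_{d\to\infty}M_d(q)^{1/d}=\left(\frac{N^N(1+q)^{1+q}}{4^q(N+q)^{N+q}}\right)^{1/2}.
$$

*The program $(\mathrm P_0)$ with the uniform distribution attains the rates in* (ii) *and* (iii).

*Proof* Since $\Delta=o(d)$, statement (i) follows from (9).

For (ii), let $r<r'<1/2$. For large $d$ we have $e^{-\Delta}(r')^d\ge r^d$. Theorem 3.1, applied at $r'$, gives $\liminf d^{-1}\log p_d(r)\ge-J_N(r')$. Let $r'\downarrow r$. The reverse inequality is Theorem 4.1.

For (iii), put $\rho:=\max_{r_N\le r<1/2}r^qe^{-J_N(r)}$. With $s=4r^2$,

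$$
r^{2q}e^{-2J_N(r)}=\frac{N^N}{4^q(N-1)^{N-1}}\,s^{1+q}(1-s)^{N-1}.
$$

The maximum is attained at $s=(1+q)/(N+q)\in(1/N,1)$, so $\rho$ is the number in (iii). Theorem 3.1 at the maximizing $r$ gives $M_d(q)\ge\rho^de^{-o(d)}$. Conversely, for $(\mathrm P_0)$, Theorem 4.1 gives

$$
\mathbb EF^q\le r_N^{qd}+\int_{r_N}^{1/2}qd\,r^{qd-1}\,\mathbb P(F\ge r^d)\,dr
\le\Big(1+\tfrac12qd\,(4d)^{N/2}\log N\Big)\rho^d.\qquad\square
$$

The case $q=1$ also determines the best exponential constant for the higher integer moments of half-space depth.

**Corollary 4.1** *For every integer $N\ge2$,*

$$
\lim_{d\to\infty}\Big(\inf_\mu\int\varphi_\mu^N\,d\mu\Big)^{1/d}=\Big(\frac{N^N}{(N+1)^{N+1}}\Big)^{1/2},
$$

*where $\mu$ runs over the log-concave distributions on $\mathbb R^d$.*

*Proof* For every Borel field $v$, Fubini's theorem gives

$$
\mathbb E\,\mu(Q_v(\mathbf a))=\int\mu\{a\mid\langle v(x),a-x\rangle\ge0\}^N\,d\mu(x)\ge\int\varphi_\mu^N\,d\mu .
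$$

The upper bound follows from (2) and Theorem 4.2(iii).

For the lower bound, fix a dense sequence of unit vectors. If $x\in\Omega$, then $\varphi_\mu(x)>0$, and the measure of a half-space through $x$ depends continuously on its normal. Let $v(x)$ be the first vector in the sequence whose half-space has measure at most $2\varphi_\mu(x)$, and put $v=0$ outside $\Omega$. Then $v$ is Borel and

$$
\mathbb E\,\mu(Q_v(\mathbf a))\le2^N\int\varphi_\mu^N\,d\mu .
$$

Apply (8) with $4r^2=2/(N+1)$. □

The last two examples show that the assumption on $\mu$ cannot simply be dropped, and that (9) cannot hold with probability close to one.

*Example 4.1* In $(\mathrm P_0)$, let $\mu$ be uniform on the unit sphere, which is not log-concave. For unit vectors, $\langle x,a_1-x\rangle\ge0$ forces $x=a_1$. Hence $F=0$ almost surely.

*Example 4.2* Replace the objective of $(\mathrm P_0)$ by $x_1^2$, and let $\mu$ be uniform on $\mathbb B$. This pair is admissible. A point with $x_1\ne0$ passes the test only if the first coordinates of all the $a_i$ have the sign of $x_1$. Hence $\mathbb P(F>0)\le2^{1-N}$, and the probability in (9) must decay at least exponentially in $N$. We do not know whether $d^{-36N}$ can be replaced there by $c^N$ with an absolute constant $c>0$.
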